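\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,fullpage,algorithm,algpseudocode}
\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\Q{\mathbb{Q}}\def\U{\mathbb{U}}
\def\HH{\mathbb{H}}\def\E{\mathbb{E}}\def\A{\mathcal{A}}\def\B{\mathcal{B}}
\def\ii{\mathrm{i}}\def\err{\mathrm{err}}\def\dist{\mathrm{dist}}
\def\Re{\operatorname{Re}}\def\Im{\operatorname{Im}}
\newtheorem{Def}{Definition}[section]
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{assumption}{Assumption}

\title{O-minimality of Gaussian smoothing and convergence of sequential blackbox optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the Gaussian smoothing $f^\beta$ of a stochastic blackbox that is semialgebraic, possibly nonsmooth or discontinuous, and subject to Gaussian noise. The function $(x,\beta)\mapsto f^\beta(x)$ is proved to be definable in an o-minimal structure, the same for all such blackboxes. So is the expected objective itself when it is continuous. It follows that the number of components of the critical set of $f^\beta$ is bounded independently of $\beta$, and that this set changes its topology only finitely many times. Bounded sequences generated by sequential smoothing with a local step have finite length, without any convexity or nondegeneracy assumption. The proof combines a quasi-analytic algebra of Laplace transforms with an Ax--Schanuel argument.
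\end{abstract}

\textbf{Mathematics Subject Classification:} 90C15, 90C26, 90C56, 03C64, 32B20

\section{Introduction}

The problems of interest are
\[
\min_{x\in\R^n} f(x),\qquad f(x):=\E_\xi[F(x,\xi)],
\]
where $F$ is a blackbox and $\xi$ is random. Zeroth-order methods replace $f$ by the smoothed functional
\[
f^\beta(x):=\E_u[f(x+\beta u)],\qquad u\sim\mathcal N(0,I_n),\quad \beta>0 .
\]
The sequential stochastic optimization (SSO) algorithm of Audet, Bigeon, Couderc and Kokkolaras \cite{ABCK} minimizes $f^{\beta^i}$ for a sequence $\beta^i\to0$, starting each subproblem from the preceding solution. This is reasonable if the landscape of $f^\beta$ stays simple and settles down as $\beta\to0$. In \cite{ABCK}, that behaviour is obtained by assuming that $F$ is smooth and that the $f^{\beta^i}$ are convex on balls of a fixed radius around their minimizers.

The present work proves that the family $(f^\beta)$ is \emph{tame} for every semialgebraic blackbox with Gaussian noise. Tame means definable in an o-minimal structure. Such a structure is a collection of sets that contains the semialgebraic sets, is stable under Boolean operations, products and projections, and whose subsets of $\R$ are finite unions of points and intervals \cite{vdD}.

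\subsection{Related work}

Sequential smoothing appears in \cite{ST}, and the complexity of a single subproblem is studied in \cite{NS}. Guarantees for the sequence of minimizers rely on structural hypotheses, such as local convexity at each scale \cite{ABCK,HLS}. Branches issuing from nonsmooth minimizers are studied in \cite{Jo}.

In nonconvex optimization, tameness is the usual substitute for convexity. It yields Sard's theorem and the Kurdyka--\L ojasiewicz inequality \cite{Kur,BDLS}. Its use in stochastic problems is limited by the need to take expectations. Integrals of globally subanalytic functions are tame \cite{CLR,CM}, and this is exploited in \cite{BLP} for noise with a subanalytic density. The Gaussian density is not of this kind. Already the smoothing of $|x|$ is not definable from restricted analytic functions and the exponential \cite{DMM2}.

The question of which measures preserve tameness was introduced by Kaiser \cite{Kai}. Individual exponential periods are related to volumes of definable sets in \cite{CHH}, a result about numbers rather than functions of parameters. Pfaffian functions \cite{Wil2} and multisummable series \cite{DS} cover particular Gaussian integrals. To our knowledge, the general case was open.

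\subsection{Motivation}

As $\beta\to0$, the expansions of $f^\beta$ usually diverge. When they cancel, the critical points are determined by exponentially small terms. Complex singularities of $F$ give rise to exponentially small terms that oscillate, and such singularities may approach the real domain as $x$ varies. It must be shown that no system of equations can bring these oscillations to light. Finitely many terms of an expansion cannot decide this. The approach below sums the divergent series along contours chosen so that only real exponentials are left over.

\subsection{Contributions}

Three results are established.
\begin{itemize}
\item A single o-minimal structure defines $(x,\beta)\mapsto f^\beta(x)$ for all locally bounded semialgebraic blackboxes with Gaussian noise. It also defines $f$ when $f$ is continuous (Theorem~\ref{main}). This includes, for instance, the population risk of a ReLU network with Gaussian inputs, a ReLU teacher and the squared loss.
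\item The topology of the critical sets, and the lengths of gradient curves in a given ball, are controlled uniformly in $\beta$ (Theorem~\ref{sub}).
\item Sequential smoothing with a local step converges, with finite length, for every decreasing schedule along which it stays bounded (Theorem~\ref{seq}).
\end{itemize}

Section~2 gives the assumption and the known results that are used. Section~3 describes the sequential algorithm, Section~4 contains the analysis, and Section~5 discusses its limits.

\section{Gaussian integrals and subanalytic functions}

\begin{assumption}\label{ass}
The function $F:\R^n\times\R^m\to\R$ is semialgebraic and bounded on bounded sets, and $\xi\sim\mathcal N(0,I_m)$.
\end{assumption}

The noiseless case $m=0$ is allowed. Since $F$ has polynomial growth, $f^\beta(x)$ is analytic on $\R^n\times(0,\infty)$.

A \emph{Gaussian integral} is a function $E(x)=\E[H(x,\zeta)]$, where $\zeta\sim\mathcal N(0,I_q)$, $H$ is semialgebraic, and each $H(x,\cdot)$ is bounded on bounded sets. By Fubini's theorem,
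\begin{equation}\label{lap}
E(x)=\int_0^\infty e^{-s}V(x,s)\,ds,\qquad V(x,s)=(2\pi)^{-q/2}\int_{\|\zeta\|^2\le2s}H(x,\zeta)\,d\zeta .
\end{equation}

Subanalytic always means globally subanalytic. A function is \emph{constructible} if it belongs to the $\C$-algebra generated by the subanalytic functions and the logarithms of the positive ones. The following results are known.

\medskip\noindent\textbf{(R1) Integration and preparation} \cite{CLR,CM}. Absolutely convergent parametric integrals of constructible functions are constructible. The domain of a constructible $g(x,s)$, $s\in\R$, has a finite partition into subanalytic cells with the following property. On each cell whose fibres are intervals, $s=\theta(x)\pm\tau$ with $0\le a(x)<\tau<b(x)\le\infty$, and $g$ is a finite sum of terms
\begin{equation}\label{prep}
c(x)\,\tau^r(\log\tau)^j\,\Phi\big(e(x),(a/\tau)^{1/d},(\tau/b)^{1/d}\big).
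\end{equation}
Here $r\in\Q$, $c$ is constructible, $\theta,a,b,e$ are subanalytic, $e$ is bounded, and $\Phi$ is analytic near the closure of the range of its arguments. In particular, as one variable tends to $0^+$, a constructible function has a convergent expansion in its rational powers and its logarithm, with constructible coefficients.

\medskip\noindent\textbf{(R2) Periods} \cite{Nil,Del}. Let $Y\subset\R^d$ be an irreducible algebraic set, and let $V(x,s)$ be the volume of a semialgebraic family of bounded sets. There is a polynomial $P$, not identically zero on $Y\times\R$, such that on each component of $\{P\ne0\}\subset Y\times\R$ the function $V$ is a branch of a Nilsson function on the smooth variety $\{P\neq0\}\subset Y_\C\times\C$. This means a multivalued holomorphic function of moderate growth whose branches span a finite-dimensional space. Its monodromy along any meromorphically mapped punctured disc is quasi-unipotent.

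These are the regularity and monodromy theorems, applied to $V$ as a relative period. Such a function solves an integrable linear system with rational coefficients. In normal crossing coordinates it is a sum of holomorphic functions times rational powers and logarithms. Hence its branches on simply connected subanalytic sets are constructible.

\medskip\noindent\textbf{(R3) Finiteness implies o-minimality} \cite{Lion,Wil2}. For each $d$, let $\mathfrak F_d$ be an algebra of analytic functions on $\R^d$ containing the polynomials. Suppose that the family is stable under affine substitutions, differentiation, and inversion of functions without zeros. If every map in $(\mathfrak F_d)^d$ has finitely many zeros with invertible Jacobian, for every $d$, then the family generates an o-minimal structure.

\medskip
Finiteness will be proved in a nonprincipal ultrapower $\U$ of $\R$, to which all real sets and functions extend. An element is \emph{finite} if it is bounded by a real number, and $O(a)$ denotes a finite multiple of $a$. Let $v:\U^\times\to\Gamma$ be the valuation whose ring consists of the finite elements.

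For a tuple $x$ in $\U$, the \emph{base field} $k=\R\langle x\rangle$ consists of the values at $x$ of all subanalytic functions. Its dimension $p$ is the least dimension of a subanalytic set containing $x$. The field $K=k[\ii]$ is algebraically closed. A \emph{chart} is a tuple $y=(y_1,\dots,y_p)$ of positive infinitesimals that generates $k$.

A \emph{germ on $k$} is a complex function on a subanalytic subset of $\R^p$ whose extension contains $y$. Two such functions are identified if they agree on a smaller set of this kind. Germs can be transported to other charts and pulled back to larger base fields. Subanalytic germs are identified with their values in $K$. In contrast, a general germ $Q\ne0$ may have the value $Q(y)=0$.

\medskip\noindent\textbf{(R4) Rectilinearization} \cite{BM}. Given a subanalytic set containing $x$ and finitely many nonzero elements of $k$, there is a chart with the following properties. The map $y\mapsto x$ sends an orthant $(0,r)^p$ into the set. On this orthant, each given element is a monomial with integer exponents times a unit of the ring $\R\{y\}$ of convergent series. The exponents are nonnegative if the element is finite. Passing to such a chart is called \emph{refining the chart}.

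\medskip\noindent\textbf{(R5) Valuations} \cite{DMM,DL}. One has $\dim_\Q v(k^\times)\le p$. The field $\U$, with its subanalytic functions, embeds elementarily in the Hahn field $\HH=\R((\Gamma))$. A convex subring of $\U$ containing $k$ has a subfield that contains $k$, is closed under subanalytic functions, and maps onto the residue field.

\medskip
By (R5), if $k\ne\R$, some infinitesimal of $k$ has powers below every positive element of $k$. It is always included when a chart is refined. The smallest coordinate is written $t=y_p$, and $y=(y',t)$. Every element of $k$ is then $O(t^{-N})$ for some $N$. A quantity is \emph{negligible} if it is $O(t^J)$ for all $J$.

\section{A sequential smoothing algorithm}

Let $C^\beta=\{x:\nabla f^\beta(x)=0\}$. Algorithm~\ref{alg} is the outer loop of SSO, with the inner solver described only through its output. The solver must approach the new critical set without travelling much farther than necessary.

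\begin{algorithm}[ht]
\caption{Sequential smoothing with a local step}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0$, a decreasing sequence $\beta^i\to0$, summable tolerances $e^i\ge0$, and $\kappa\ge1$
\For{$i=1,2,\dots$}
\State Find $x^i$ with $\dist(x^i,C^{\beta^i})\le e^i$ and $\|x^i-x^{i-1}\|\le\kappa\,\dist(x^{i-1},C^{\beta^i})+e^i$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

The analysis has three parts. Gaussian integrals are first expressed through a quasi-analytic algebra. Tameness is then deduced, and is finally applied to Algorithm~\ref{alg}. Table~\ref{tab} shows the dependencies.

\begin{table}[ht]
\centering\small
\caption{Workflow of the analysis}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
Preliminary results&Intermediate results&Main result&Consequences\\\hline
Lemmas \ref{growth}, \ref{exp}&Propositions \ref{dec}, \ref{qa}&Theorem \ref{main}&Theorem \ref{sub}\\
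Lemma \ref{as}&Proposition \ref{der}&&Theorem \ref{seq}\\\hline
\end{tabular}
\end{table}

\subsection{An algebra of Laplace transforms}

\subsubsection{Definition and expansions}

For $A>1$, consider the domain
\[
\Sigma_A=\{|s|<A\}\cup\{\Re s>0,\ -1<\Im s<A\},
\]
which is star-shaped about $0$.

\begin{Def}
Let $y$ be a chart, and let $1/A(y)>0$ be a nonconstant monomial of $\R\{y\}$ times a unit. A \emph{kernel} is a constructible function $g(y,s)$, defined for $y\in(0,r)^p$ and $s\in\Sigma_{A(y)}$, that is holomorphic in $s$ and equals $G(y,s/A)$ for small $s/A$, where $G\in\C\{y,\sigma\}[1/y]$. Its transform and its formal series are
\[
Q(y)=\int_0^\infty e^{-s}g(y,s)\,ds,\qquad \hat Q=\sum_{j\ge0}A^{-j}\partial_\sigma^jG(y,0)\in\C[[y]][1/y].
\]
The germs obtained in this way, in any chart, form $\A(k)$. Those whose derivatives of all orders span a finite-dimensional $K$-space are called D-finite, and form $\B(k)$. By convention $\A(\R)=\B(\R)=\C$.
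\end{Def}

Kernels remain kernels when the chart is refined or the base field is enlarged.

\begin{Lem}\label{growth}
Let $g(\epsilon,s)$ be constructible for small $\epsilon>0$ and holomorphic in $s\in\Sigma_{A(\epsilon)}$. For each $\delta>0$ there is $N$ such that $|g|\le\epsilon^{-N}(1+|s|)^N$ for small $\epsilon$, at distance at least $\delta$ from the boundary.
\end{Lem}
\begin{proof}
Integrate $|g|^2$ over the points with $|s|\le R$ at distance at least $\delta/2$ from the boundary. The result is constructible in $(\epsilon,R)$ and increasing in $R$. By (R1) it is at most $(R/\epsilon)^N$ for $R\ge1$ and some $N$. The mean value inequality gives the bound.
\end{proof}

\begin{Lem}\label{exp}
\begin{enumerate}
\item $\A(k)$ and $\B(k)$ are $K$-algebras stable under differentiation. The map $Q\mapsto\hat Q$ is well defined on germs and respects these operations.
\item Let $Q\in\B(k)$. After refining the chart, there are $Q_j\in\B(\R\langle y'\rangle)$, $j\ge j_0$, with $\hat Q=\sum t^j\hat Q_j$. For each multi-index $\alpha$ there is $N$ such that, for all $J$,
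\begin{equation}\label{rem}
\partial^\alpha\Big(Q-\sum_{j<J}t^jQ_j\Big)=O(t^{J-N})\quad\text{at the point }y .
\end{equation}
\end{enumerate}
\end{Lem}
\begin{proof}
\emph{Products.} After refining the chart, two kernels can be given the same $A$. Their convolution $s\int_0^1g_1(s\lambda)g_2(s-s\lambda)\,d\lambda$ is a kernel by (R1), and its transform is $Q_1Q_2$. By Lemma~\ref{growth} and Watson's lemma, $\hat Q$ is the asymptotic expansion of $Q$ along every analytic curve tending to $0$ in the orthant. Thus $Q\mapsto\hat Q$ is multiplicative. If the germ $Q$ is zero, it vanishes on the orthant of a finer chart. Then $\hat Q$ vanishes after a substitution of generically full rank, so $\hat Q=0$.

\emph{A uniform representation.} Let $\mathcal S$ be the algebra of functions on the orthant whose derivatives of every order are bounded. In a refined chart,
\begin{equation}\label{form}
Q\in\mathcal S[1/y_1,\dots,1/y_p,\log y_1,\dots,\log y_p].
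\end{equation}
To see this, partition $[0,\infty)$ by (R1), so that $a\ge1$ on each piece whose length is infinite at $y$. Each endpoint $s_0$, or its inverse, can be made analytic, so $e^{-s_0}\in\mathcal S$. A piece of finite length contributes $e^{-s_0}$ times a constructible germ, and these germs lie in $\C\{y\}[1/y,\log y]$ after refinement.

On a piece of infinite length $\ell$, write $\tau=a+\sigma$ or $\tau=b-\sigma$, with $0\le\sigma\le\ell$. Factor $c$, and the powers and logarithms of $a$ or $b$ respectively, out of \eqref{prep}. Make $e$, $1/a$, $1/b$, $1/\ell$ and $(a/b)^{1/d}$ analytic. Every derivative of the remaining integrand is then bounded by a polynomial in $\sigma$, because $\tau/a\le1+\sigma$ in the first case and $b/\tau\le1+\sigma$ in the second. Differentiating the upper limit produces powers of $\ell$ times $e^{-\ell}$. This proves \eqref{form}.

\emph{Expansion in one parameter.} Fix a real $y'$. Near $s=0$ there is a Laurent expansion $g=\sum_{j\ge j_0}t^jg_j(y',s)$. Put $Tg(t,s)=g(t/2,s)$. The function $\prod_{j_0\le j<J}(T-2^{-j})g$ is $O(t^J)$ near $s=0$. On each compact subset of $\Sigma_{A(y',0)}$ it is $O(t^{-N})$, with $N$ independent of $J$. By the two-constants theorem it is $O(t^{\vartheta J-N})$ on a given compact subset, with $\vartheta>0$ and $N$ independent of $J$.

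Solving this linear recurrence along $t=2^{-l}t_0$ gives an expansion of $g$ in integer powers of $t$, to any order, with holomorphic coefficients. They agree with $g_j$ near $0$, and so do not depend on $t_0$. They are constructible in $(y',s)$ by (R1).

This expansion can be integrated termwise. For suitable real $s_1$ and $\delta>0$, the range $s_1\le s\le t^{-\delta}$ lies in one prepared piece of $g(t,s)$. There the derivative bounds above show that the Taylor remainders grow polynomially in $s$. The range $s\ge t^{-\delta}$ contributes less than any power of $t$, by Lemma~\ref{growth}. Hence $Q\sim\sum t^jQ_j$ with $Q_j=\int_0^\infty e^{-s}g_j\,ds$.

If $t$ divides $1/A$, then $g_j$ is a polynomial in $s$ and $Q_j\in\C\{y'\}[1/y']$. Otherwise $g_j$ is a kernel with scale $A(y',0)/2$. In both cases $\hat Q=\sum t^j\hat Q_j$. Taylor's formula in \eqref{form}, the uniqueness of expansions and the inequalities $y_l\ge t$ give \eqref{rem}. The same argument, applied to a translation of $y_l$ at an interior point of the orthant, shows that $\partial_lg$ is a kernel with transform $\partial_lQ$. This completes part 1.

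\emph{D-finiteness of $Q_j$.} Let $W_1,\dots,W_N$ be a basis of the span of the derivatives of $Q$. The chart may be chosen so that the system $\partial_lW=M_lW$ has coefficients in $\C\{y\}[1/y]$. Let $K'=\R\langle y'\rangle[\ii]$. The expansions of the $W_l$ in $t$ span a $K'((t))$-space of dimension at most $N$, which is stable under differentiation in $y'$. The leading coefficients of its elements span a $K'$-space of dimension at most $N$. Its elements of nonnegative order, taken modulo $t^J$, therefore form a $K'$-space of dimension at most $NJ$ that is stable under differentiation. So each $Q_j$ is D-finite.
\end{proof}

\subsubsection{Decomposition of Gaussian integrals}

The essential point of the next result is that all the exponents are real.

\begin{Prop}\label{dec}
Let $E$ be a Gaussian integral, and let $x$ be a tuple in a base field $k\ne\R$. The germ $E(x)$ is a polynomial, with coefficients in $\B(k)$, in germs $e^a$ with $a\in k$ and $\log b$ with $0<b\in k$.
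\end{Prop}
\begin{proof}
The function $V$ in \eqref{lap} is a constant times a difference of two volumes. Apply (R2), with $Y$ the Zariski closure of $x$. The roots of $P(x,\cdot)$ lie in $K$. Remove from $[0,\infty)$ the intervals of radius $1$ around their real parts. Each of these contributes a real exponential times a constructible germ, which has the required form.

Let $[c,c']$ be a remaining interval, possibly with $c'=\infty$. Choose a real $C>0$ that exceeds by $2$ all the finite imaginary parts of roots. No root lies above $[c,c']$, so this interval can be pushed up to height $C$. The vertical sides have finite length and are treated as before. The horizontal side is a half-line or a difference of two half-lines. Up to factors $e^{-c-\ii C}$ and $e^{-c'-\ii C}$, it remains to treat $\int_0^\infty e^{-s}g\,ds$, where $g$ is a translated Nilsson function. Each of its singular points has an imaginary part that is either at most $-2$, or positive and infinite.

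Choose a real $\rho$ such that the finite singular points lie in $|s|<\rho/2$. Choose an infinite $A\in k$, $A>0$, that is infinitely smaller than the moduli of the other singular points and than their positive imaginary parts. Refine the chart so that the finite singular points, and $A/z$ for the infinite ones $z$, are analytic. For a small punctured disc $\Delta^*$, the function $g$ then continues without singularities in
\[
\Omega=\{y\in(\Delta^*)^p,\ \rho<|s|<2|A(y)|\}.
\]
The group $\pi_1(\Omega)$ is abelian. It is generated by boundaries of meromorphically mapped punctured discs, after ramifying $y$ if necessary. By (R2), after a further ramification,
\[
g=\sum_{\gamma,r,j}(\log y)^\gamma\,s^r(\log s)^j\,g_{\gamma rj},\qquad r\in\Q\cap[-1,0),
\]
with finitely many terms and with $g_{\gamma rj}$ single-valued on $\Omega$. Each $g_{\gamma rj}$ is a linear combination of branches of $g$ whose coefficients are powers and logarithms. It is thus of moderate growth, continues along the half-strip, and is constructible for real $y$. Fix one of them, $h$, and consider
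\[
\mathcal I=\int_{3\rho}^\infty e^{-s}s^r(\log s)^jh\,ds .
\]

The germ $\mathcal I$ is D-finite. Indeed, the derivatives of $s^r(\log s)^jh$ in $(y,s)$ generate a $K[s]$-module $\mathcal M$ contained in a connection of finite rank. So $\mathcal M$ is holonomic over $K[s]\langle\partial_s\rangle$, and both $\mathcal M/(\partial_s-1)\mathcal M$ and $\mathcal M/(s-3\rho)\mathcal M$ are finite-dimensional. Integration by parts gives the assertion.

Write $h=h^++h^-$, where $h^+$ collects the positive powers of $s$ in the Laurent series. For $|s|>2\rho$,
\[
h^-(s)=\frac1{2\pi\ii}\oint_{|\zeta|=2\rho}\frac{s\,h(\zeta)}{\zeta(s-\zeta)}\,d\zeta .
\]
Hence $h^-$ is constructible. So is its contribution to $\mathcal I$, which is the integral of $h$ against a fixed analytic function on a circle. The function $h^+$ is constructible and holomorphic on $\Sigma_A$. By moderate growth $h^+(y,A\sigma)\in\C\{y,\sigma\}[1/y]$, so $h^+$ is a kernel. Since $h^+(0)=0$, the function
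\[
\tilde h(s)=\int_0^1h^+(s\lambda)\,\frac{\partial^j}{\partial r^j}\Big[\frac{\lambda^r(1-\lambda)^{-r-1}}{\Gamma(-r)}\Big]d\lambda
\]
is well defined and is also a kernel. The substitution $(s\lambda,s-s\lambda)$ gives
\[
\int_0^\infty e^{-s}\tilde h\,ds=\int_0^\infty e^{-s}s^r(\log s)^jh^+\,ds .
\]
This transform differs from $\mathcal I$ by a constructible germ. It is therefore D-finite, and belongs to $\B(k)$.
\end{proof}

\subsubsection{Quasi-analyticity}

\begin{Prop}\label{qa}
\begin{enumerate}
\item If $Q\in\B(k)$ and $\hat Q=0$, then $Q=0$. In particular $\B(k)$ is a domain.
\item If all derivatives of $Q\in\B(k)$, including $Q$, are negligible at $y$, then $Q=0$.
\item If $\phi\ne0$ is in the fraction field of $\B(k)$ and all $\partial_l\phi/\phi$ are in $K$, then $\phi\in K$.
\end{enumerate}
\end{Prop}
\begin{proof}
1. Refine the chart so that the differential system of $Q$ has coefficients in $\C\{y\}[1/y]$, and restrict to a ray $y=\epsilon c$. A nonzero solution of a linear differential equation with meromorphic coefficients cannot be $O(\exp(-\epsilon^{-M}))$ for every $M$. It suffices to prove this decay. Below, $\epsilon$ is a real variable tending to $0$, and it may be ramified and reparametrized.

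Follow the path from $0$ to $\ii A/2$, and then to $s_*=\ii A/2+\epsilon^{-M}$. Discs of radius $A/4$ centred on the path lie in $\Sigma_A$. By Lemma~\ref{growth}, $\partial_s^jg=O(\epsilon^{-N}A^{-j})$ along the path, with $N$ independent of $j$. The equation $\partial_sh=h+g$ has the actual solution and the formal solution
\[
h(s)=e^s\int_0^se^{-\sigma}g(\sigma)\,d\sigma,\qquad \hat h(s)=-\sum_{j\ge0}\partial_s^jg(s).
\]
At a subanalytic point $s(\epsilon)$ of the path, $\hat h(s)$ is a formal series in powers of $\epsilon$ and $\log\epsilon$. Call the point \emph{good} if $h(s)$ is constructible with expansion $\hat h(s)$. The origin is good because $\hat Q=0$. If $s_*$ is good, then
\[
Q=e^{-s_*}h(s_*)+\int_{s_*}^{s_*+\infty}e^{-s}g\,ds=O(\exp(-\epsilon^{-M}/2)),
\]
as required. Goodness is propagated by the following observation.

\smallskip
$(*)$ \emph{Let $s=\theta(\epsilon)+\ell(\epsilon)\sigma$ with $|\ell|\to\infty$, where $\sigma$ follows a fixed complex path from $\sigma_0$. Suppose that $g=\sum_i(\log\epsilon)^iG_i(\epsilon,\sigma)$, with $\epsilon^NG_i$ holomorphic near $\epsilon=0$ along this path. If the initial point is good, then $h$ has the same form along the path, with expansion $\hat h$.}

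\smallskip
Indeed, write $h=\sum(\log\epsilon)^iH_i$, where $\partial_\sigma H_i=\ell(H_i+G_i)$ and $H_i(\epsilon,\sigma_0)$ is meromorphic. Each $H_i$ is holomorphic along the path for small complex $\epsilon\ne0$. The function $\partial_\sigma^jH_i(\epsilon,\sigma_0)$ is meromorphic, and by goodness its expansion is $-\sum_{l\ge j}\ell^{j-l}\partial_\sigma^lG_i$. Its pole thus has order at most $N$, whatever $j$. So the Laurent coefficients of $H_i$ of index below $-N$ vanish to infinite order at $\sigma_0$, and hence identically. Iterating $H_i=-G_i+\ell^{-1}\partial_\sigma H_i$ identifies the expansion. This proves $(*)$.

Now partition the two segments of the path by (R1). Across a piece of bounded length, $h$ stays constructible by (R1). Also $h+\sum_{j<J}\partial_s^jg$ stays $O(\epsilon^{-N}A^{-J})$, by its differential equation. So goodness is preserved. On the other pieces one may assume $a\ge1$, and there are three cases.

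\emph{(i) $b/a$ is bounded.} By \eqref{prep}, $(*)$ applies with $\sigma=(\tau-a)/(b-a)$.

\emph{(ii) $a$ is bounded and $b\to\infty$.} Expand $g$ in $\epsilon$ and $\log\epsilon$ at fixed $\tau/a$. The bounds on $\partial_s^jg$ force every coefficient to be a polynomial in $\tau/a$. Hence the convergent expansion given by \eqref{prep} for small $a/\tau$ and $\tau/b$ contains no $\log\tau$, and only nonnegative integer powers of $\tau$. It is therefore a convergent series in $(\epsilon,\tau/b)$, up to powers of $1/\epsilon$ and $\log\epsilon$. So $(*)$ applies as in (i).

\emph{(iii) $a\to\infty$ and $b/a\to\infty$.} Reparametrize so that $a/b=\epsilon^\nu$, with $\nu$ a multiple of $d$. Put $X^\nu=a/\tau$ and $Y^\nu=\tau/b$, so that $XY=\epsilon$. By symmetry, suppose that the piece runs from $X=1$ to $Y=1$. Near the two unit segments of the axes, $(XY)^Ng$ is a polynomial in $\log X$ and $\log Y$ with holomorphic coefficients. Moreover $\partial_s$ is a constant multiple of $\tau^{-1}(Y\partial_Y-X\partial_X)$, and $\tau^{-1}$ is holomorphic and divisible by $XY$. Thus $(XY)^N\hat h$ is a polynomial in the two logarithms with coefficients $\sum_lY^lc_l(X)$, where the $c_l$ are holomorphic on a common disc $|X|\le\eta$.

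Apply $(*)$ with $\sigma=X^{-\nu}$, letting $X$ go from $1$ to $\eta$ and then several times around $|X|=\eta$. The successive turns separate the powers of $\log X$. It follows that each series $\sum Y^lc_l(X)$ converges uniformly for $|X|=\eta$ and $|Y|\le\eta'$, for some $\eta'>0$. By the maximum principle it converges on the bidisc. There $\hat h$ is an actual solution, and it equals $h$. Hence the point $Y=\eta'$ is good. A last application of $(*)$, with $\sigma=Y^\nu$, reaches $Y=1$.

\medskip
2. Use induction on $p$, the case $p=0$ being trivial. If $Q\ne0$, part 1 and Lemma~\ref{exp} give a least $j$ with $Q_j\ne0$. By induction, some derivative $\partial^\alpha Q_j(y')$ is not negligible. Apply $\partial^\alpha\prod_{j<l<J}(t\partial_t-l)$ to $Q$. The operator $t\partial_t$ does not lower the order in $t$ of the Taylor remainders of \eqref{form}. So the result is a nonzero constant times $t^j\partial^\alpha Q_j(y')$, plus $O(t^{J-N})$ with $N$ independent of $J$. For large $J$ it is not negligible.

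\medskip
3. In a refined chart, the closed form $d\phi/\phi$ equals $\sum\lambda_l\,dy_l/y_l+d\psi$, with $\lambda_l\in\C$ and $\psi\in\C\{y\}[1/y]$. Along a generic curve $y_l=c_l\epsilon^{n_l}$, the series $\hat\phi$ is a nonzero formal Laurent series. So the form has at most a simple pole there, with integer residue. Varying the positive integers $n_l$ gives $\psi\in\C\{y\}$ and $\lambda\in\mathbb Z^p$. Thus $\hat\phi$ is a constant times $y^\lambda e^\psi$, and part 1 shows that $\phi$ is too.
\end{proof}

\subsection{Tameness of the smoothed functional}

\subsubsection{Preliminary result}

Proposition~\ref{qa} concerns polynomial relations between germs. The next lemma allows it to be used for systems of equations. It is a variant of the Ax--Schanuel theorem of Bl\'azquez-Sanz, Casale, Freitag and Nagloo \cite{BCFN}, and its proof follows their method. A different use of transcendence to prove o-minimality appears in \cite{RSS}.

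\begin{Lem}\label{as}
Let $\partial_jX=M_jX$, $1\le j\le p$, be an integrable system over $K$, used to extend the $\partial_j$ to $K[X_1,\dots,X_N]$. Let $I$ be a prime differential ideal with zero set $Z$. Let $\bar w\in K^N$ and $\theta_j=\partial_j\bar w-M_j\bar w$. Assume that:
\begin{enumerate}
\item[(a)] $I$ is the largest differential ideal vanishing at $\bar w$;
\item[(b)] if $a\in K$, and $\partial_ja=\lambda\theta_j$ for all $j$ and some row vector $\lambda$ over $K$, then $a\in\C$;
\item[(c)] every nonzero $\phi\in K(Z)$ with all $\partial_j\phi/\phi\in K$ belongs to $K$.
\end{enumerate}
Then $\bar w$ is a smooth point of $Z$, and the $\theta_j$ span its tangent space.
\end{Lem}
\begin{proof}
The argument is given in Appendix~\ref{app}.
\end{proof}

\subsubsection{Construction of derivations}

In this section a \emph{derivation} is a $\C$-linear derivation $D:\U[\ii]\to\HH[\ii]$ that obeys the chain rule for convergent power series at infinitesimal arguments. It \emph{respects} a germ $Q$ if
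\[
D(Q(y))=\sum_j(\partial_jQ)(y)\,Dy_j .
\]
By (R4), every derivation respects the subanalytic germs. The notion is therefore unaffected by changing the chart or enlarging the base field.

Let $\chi:\Gamma\to\R$ be additive and let $S\subset\U$ be finite. A derivation has \emph{weight $\chi$ on $S$} if $Da/a-\chi(v(a))$ is infinitesimal for all nonzero $a\in S$. In that case $Da=O(a)$ on $S$. Adding a complex number to $S$ means adding its real and imaginary parts.

\begin{Prop}\label{der}
For any finitely many germs of $\B(k)$, any $\chi$ and any $S$, there is a derivation of weight $\chi$ on $S$ that respects these germs.
\end{Prop}
\begin{proof}
The proof is by induction on the dimension $p$ of $k$. If $p=0$, multiply the coefficient of index $\gamma$ of each Hahn series by $\chi(\gamma)$.

Let $p\ge1$. Let $W$ be a basis of the span of the given germs and their derivatives. It satisfies an integrable system $\partial_jW=M_jW$. Put $w=W(y)$ and
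\[
\err(D)=Dw-\sum_jM_jw\,Dy_j .
\]
The aim is to obtain $\err(D)=0$.

\emph{Step 1: for all $\chi$, $S$ and $J$, some $D$ of weight $\chi$ on $S$ has $\err(D)=O(t^J)$.}
Truncate the expansion of $W$ in Lemma~\ref{exp} so that the remainder and its first derivatives are $O(t^J)$ at $y$. Add the $y_j$ and the values of the remainder to $S$. By induction, some derivation of weight $\chi$ on this set respects the finitely many coefficients retained. It respects the truncated sum, and its error on the remainder is $O(t^J)$.

\emph{Step 2: the tangent space.}
Let $\mathcal O$ be the ring of elements of $\U$ bounded by a power of $1/t$. It contains $k$ and, by \eqref{rem}, the real and imaginary parts of $w$. By (R5), there are a base field $k_1$ with $k\subset k_1\subset\mathcal O$, and a vector $\bar w$ over $K_1=k_1[\ii]$, such that $w-\bar w$ is negligible. No nonzero element of $K_1$ is negligible.

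Pull the system back to a chart $z$ of $k_1$, keeping the notation $\partial_j,M_j$. Let $I\subset K_1[X]$ be the ideal of relations between the germs $W$. It is a prime differential ideal. The hypotheses of Lemma~\ref{as} are now checked.

(a) If $P\in I$, then $P(w)=0$. So $P(\bar w)$ is negligible, and hence zero. Conversely, let $P$ lie in a differential ideal that vanishes at $\bar w$. All derivatives of the germ $P(W)$ are then negligible at $z$, so $P\in I$ by Proposition~\ref{qa}.2.

(b) Suppose that $a\notin\C$ satisfies the condition. Replacing $a$ by $1/a$, or subtracting a constant, makes it a nonzero infinitesimal. For every derivation,
\[
Da=\lambda\Big(D\bar w-\sum_jM_j\bar w\,Dz_j\Big).
\]
Apply Step 1 with a weight equal to $1$ at $v(|a|)$, and a set containing $a$, $z$ and $w-\bar w$. The left side is $a$ times a number infinitely close to $1$, and the right side is $O(\|\lambda\|t^J)$. This is impossible for large $J$.

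(c) This is Proposition~\ref{qa}.3.

After renumbering, $\theta_1,\dots,\theta_d$ is therefore a basis of the tangent space of $Z$ at $\bar w$.

\emph{Step 3: correction of the error.}
Let $\Gamma_1$ be the convex subgroup of $\Gamma$ generated by $v(t)$. Splitting $\Gamma$, write $\HH=\HH_1((\Gamma/\Gamma_1))$ with $\HH_1=\R((\Gamma_1))$. Taking the constant term embeds $k_1$ in $\HH_1$ compatibly with subanalytic functions. The images $\bar z_l$ of the $z_l$ are thus subanalytically independent. Complete them to a maximal independent family of $\HH_1$, take the partial derivative with respect to $\bar z_j$, and extend it coefficientwise to $\HH$. By Taylor's formula this gives a derivation $D_j$.

Each $D_ja/a$ is bounded by a power of $1/t$, and $D_jz_l-\delta_{jl}$ is negligible. Hence $\err(D_j)-\theta_j$ is negligible.

Let $\mathcal T$ be the common kernel, over $\HH[\ii]$, of the differentials at $w$ of the elements of $I$. For $P\in I$, compare the image under $D$ of the equality $P(w)=0$ with the derivatives of the identity $P(W)=0$. This shows that $\err(D)\in\mathcal T$ for every derivation $D$. A Jacobian minor that is nonzero at $\bar w$ is nonzero at $w$, so $\dim\mathcal T\le d$. Consequently $\err(D_1),\dots,\err(D_d)$ is a basis of $\mathcal T$, and one of its $d\times d$ minors is not negligible.

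Take $D$ from Step 1. By Cramer's rule, $\err(D)=\sum c_j\err(D_j)$ with $c_j=O(t^{J-N})$ and $N$ independent of $J$. The derivation $D-\sum c_jD_j$ has zero error. For large $J$ it still has weight $\chi$ on $S$.
\end{proof}

\subsubsection{The main theorem}

It remains to account for the real exponentials and logarithms. The count of valuations used for this is in the spirit of Wilkie's work on the exponential function \cite{Wil1}.

\begin{Th}\label{main}
There is an o-minimal structure on the real field in which $(x,\beta)\mapsto f^\beta(x)$ is definable on $\R^n\times(0,\infty)$, for all $n$, $m$ and $F$ satisfying Assumption~\ref{ass}. If $f$ is continuous, it is definable in the same structure.
\end{Th}
\begin{proof}
Put $\beta=\tau+\sqrt{1+\tau^2}$, so that $f^\beta(x)$ is analytic in $(x,\tau)\in\R^{n+1}$. Differentiating the Gaussian density shows that all its partial derivatives are Gaussian integrals. Let $(\mathfrak F_d)$ be the smallest family as in (R3) that contains all these functions. After clearing denominators, it suffices to consider a map $\Psi:\R^d\to\R^d$ whose components are polynomials in analytic Gaussian integrals.

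Suppose that $\Psi$ has infinitely many zeros with invertible Jacobian. It then has such a zero $x\in\U^d\setminus\R^d$. Let $k=\R\langle x\rangle$. By Proposition~\ref{dec}, the germ $\Psi(x)$ is a polynomial in finitely many germs of $\B(k)$, exponentials and logarithms. Let $\Lambda\subset\U$ consist of the arguments of these exponentials and the values of these logarithms. For each $\lambda\in\Lambda$, at least one of $\lambda$ and $e^\lambda$ belongs to $k$.

Let $L$ be the base field generated by $x$, $\Lambda$ and $e^\Lambda$. Choose $\lambda_1,\dots,\lambda_r\in\Lambda$ forming a basis of the $\Q$-span of $\Lambda$ modulo finite elements. The values $v(e^{\lambda_l})$ are linearly independent over $\Q$.

They do not span $v(L^\times)$. Otherwise the logarithm of every positive element of $L$ would lie in $L$, up to a finite term. Starting from a positive infinite $b_0\in k$, there would be $b_{j+1}=\log b_j+O(1)$ in $L$ for all $j$. These elements have independent valuations, contrary to (R5).

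Hence there are $a_0,\dots,a_r\in L$ and additive maps $\chi_0,\dots,\chi_r$ with $\chi_l(v(a_j))=\delta_{lj}$. Proposition~\ref{der} gives derivations $D_0,\dots,D_r$ that respect the relevant germs of $\B(k)$, and for which the matrix $(D_la_j/a_j)$ is infinitely close to the identity. Their restrictions to $L$ are linearly independent. Some linear combination $D$ is therefore nonzero on $L$ and satisfies the $r$ linear equations
\[
De^{\lambda_l}=e^{\lambda_l}D\lambda_l,\qquad 1\le l\le r .
\]
The exponential is subanalytic on bounded intervals, so the same equation holds for all $\lambda\in\Lambda$. Thus $D$ respects the germ $\Psi(x)$, and
\[
0=D(\Psi(x))=\Psi'(x)\,Dx .
\]
It follows that $Dx=0$. Then $D$ vanishes on $k$, on $\Lambda$ and on $e^\Lambda$, and hence on $L$. This is a contradiction, and (R3) gives the o-minimal structure.

If $f$ is continuous, it is the pointwise limit of $f^\beta$ as $\beta\to0$, and so it is definable.
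\end{proof}

\subsection{Convergence of the sequential algorithm}

The standard properties of o-minimal structures \cite{vdD} are now available. In particular, the curves of a definable family contained in a fixed ball have uniformly bounded lengths, because their coordinates have a bounded number of monotone pieces.

\begin{Th}\label{sub}
Under Assumption~\ref{ass}, the following statements hold.
\begin{enumerate}
\item The number of connected components of $C^\beta$ is bounded independently of $\beta>0$. Finitely many values of $\beta$ cut $(0,\infty)$ into intervals on which the homeomorphism type of $C^\beta$ is constant.
\item Every bounded continuous path $x(\beta)$, $0<\beta\le1$, of isolated critical points of $f^\beta$ has finite length.
\item For each closed ball $B$, the curves $\dot x=-\nabla f^\beta(x)$ contained in $B$ have lengths bounded independently of $\beta$ and of the starting point.
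\end{enumerate}
\end{Th}
\begin{proof}
1. This is the trivialization theorem, applied to the definable family $(C^\beta)$.

2. The pairs $(x,\beta)$ with $x$ isolated in $C^\beta$ form a definable set of dimension at most one. Its bounded parts have finite length, and the graph of the path is a simple arc in such a part.

3. The argument is the usual one with curves of least slope \cite{Kur}. Choose definably a point $x_\beta(c)$ that minimizes $\|\nabla f^\beta\|$ on $B\cap\{f^\beta=c\}$, and call the minimum $\sigma_\beta(c)$. Differentiating $f^\beta(x_\beta(c))=c$ gives $1\le\sigma_\beta(c)\|x_\beta'(c)\|$, except at finitely many $c$. A gradient curve in $B$ has length at most $\int dc/\sigma_\beta(c)$. This is at most the length of $x_\beta$, which is uniformly bounded.
\end{proof}

The last theorem allows critical sets of any dimension. Its length estimate is close to the one for tame sweeping processes in \cite{DD}.

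\begin{Th}\label{seq}
Under Assumption~\ref{ass}, every bounded sequence produced by Algorithm~\ref{alg} satisfies $\sum_i\|x^i-x^{i-1}\|<\infty$. If $f$ is Lipschitz near the limit $x^*$, then $x^*$ is Clarke stationary for $f$.
\end{Th}
\begin{proof}
Let $B$ be a closed ball containing all points within $\max_ie^i$ of the iterates, and let $S_\beta=C^\beta\cap B$. Partition the graph of this definable family into $\mathcal C^1$ cells. There is $\bar\beta>0$ such that, over $(0,\bar\beta)$, the sets $S_\beta$ are nonempty, $\beta$ is a submersion on each cell, and the family is trivial. In particular it is continuous for the Hausdorff distance $d_H$.

For $x\in S_\beta$, let $\nu(x,\beta)$ be the least norm of a vector $\dot x$ such that $(\dot x,1)$ is tangent to the cell of $(x,\beta)$. Let $\mu(\beta)=\sup_x\nu(x,\beta)$. Choose definably $x_R(\beta)\in S_\beta$ with $\nu(x_R(\beta),\beta)\ge\min(\mu(\beta)/2,R)$. The speed of $x_R$ is at least this quantity, except at finitely many $\beta$, and its length is bounded independently of $R$. Hence $\int_0^{\bar\beta}\mu<\infty$.

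For a fixed $z$, the function $\dist(z,S_\beta)$ is continuous and piecewise $\mathcal C^1$ in $\beta$. Moving a nearest point within its cell, in either direction, bounds the absolute value of its derivative by $\mu(\beta)$. Thus $d_H(S_\beta,S_{\beta'})\le\int_\beta^{\beta'}\mu$ for $\beta<\beta'<\bar\beta$. For large $i$,
\[
\|x^i-x^{i-1}\|\le\kappa\Big(e^{i-1}+\int_{\beta^i}^{\beta^{i-1}}\mu\Big)+e^i,
\]
and the right side is summable.

Finally, choose $z^i\in C^{\beta^i}$ tending to $x^*$. Write $f=f_1+f_2$, where $f_1$ is globally Lipschitz and $f_2$ vanishes near $x^*$. Since $f_2$ has polynomial growth, $\nabla f_2^{\beta^i}(z^i)\to0$. Therefore $\E[\nabla f_1(z^i+\beta^iu)]\to0$. The Clarke subdifferential is convex and upper semicontinuous, so $0\in\partial f(x^*)$.
\end{proof}

\section{Concluding remarks}

Gaussian smoothings of semialgebraic blackboxes have been shown to be tame, jointly in the design variables and the smoothing parameter. The convergence of a sequence of subproblems can therefore be studied without smoothness or local convexity. Results stated for definable objectives, such as the nonsmooth Kurdyka--\L ojasiewicz inequality \cite{BDLS}, also apply directly to continuous Gaussian expectations of semialgebraic losses.

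The results have three limitations. The bounds are not effective, and depend on $F$. Theorem~\ref{seq} concerns the outer loop with the local step of Algorithm~\ref{alg}, and it is not claimed that the ZO-Signum solver of \cite{ABCK} realizes this step. Finally, semialgebraicity is used to obtain linear differential equations, so the case of a general subanalytic blackbox is not covered.

\appendix
\section{Proof of Lemma \ref{as}}\label{app}

In this appendix, derivations are understood in the algebraic sense. The following descent principle is used repeatedly. If a set of derivations of a field $K'$ has constants $K_0$, then every $K'$-subspace of $K'\otimes_{K_0}V$ stable under them is defined over $K_0$. This is seen by differentiating a reduced echelon basis.

\emph{A Lie algebra.} Let $\mathcal D_0=\{\sum b_j\partial_j:b_j\in K,\ \sum b_j\theta_j=0\}$. By integrability it is closed under brackets, so row reduction gives it a commuting basis. By (b) and linear duality, its constants are $\C$. Let $K'=K(\Pi)$ be a Picard--Vessiot extension for the system restricted to $\mathcal D_0$, with fundamental matrix $\Pi$ \cite[Appendix D]{PS}. The constants of $\mathcal D_0$ in $K'$ are still $\C$, so $\bar w=\Pi c$ with $c\in\C^N$.

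Let $\mathcal D$ consist of all derivations of $K'$ whose restriction to $K$ is some $\sum b_j\partial_j$ with $b_j\in K'$. For such a $D$, put $M(D)=\sum b_jM_j$ and $\omega(D)=\Pi^{-1}(D\Pi-M(D)\Pi)$. Integrability gives
\[
D\omega(D')-D'\omega(D)+[\omega(D),\omega(D')]=\omega([D,D']).
\]
Since $\omega$ vanishes on $\mathcal D_0$, its image is stable under $\mathcal D_0$. By descent the image is $K'\otimes\mathfrak h$ for a complex space $\mathfrak h$, which the same identity shows to be a Lie algebra. Also $D\bar w-M(D)\bar w=\Pi\omega(D)c$. Hence the $\theta_j$ and $\Pi\mathfrak hc$ have the same $K'$-span.

Let $G$ be the smallest algebraic group whose Lie algebra $\mathfrak g$ contains $\mathfrak h$. It is connected, and $[\mathfrak g,\mathfrak g]\subset\mathfrak h$ \cite[Corollary 7.9]{Bor}.

\emph{The variety is an orbit closure.} Extend $\mathcal D$ to $K'[X]$ by $DX=M(D)X$. In the coordinates $\eta=\Pi^{-1}X$, one has $D\eta=-\omega(D)\eta$. The ideal of $\overline{Gc}$ in $K'[\eta]$ is thus stable under $\mathcal D$. The $K$-linear derivations of $K'$ belong to $\mathcal D$, and their constants are $K$. So this ideal descends to a differential ideal of $K[X]$ that vanishes at $\bar w$. By (a), $Z\subset\Pi\,\overline{Gc}$.

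Conversely, $IK'[X]$ is stable under $\mathcal D_0$, so it is generated by an ideal of $\C[\eta]$. Stability under $\mathcal D$ makes this ideal invariant under $\mathfrak h$, and hence under $G$. Therefore $Z=\Pi\,\overline{Gc}$. In particular $\bar w$ is a smooth point, with tangent space spanned by $\Pi\mathfrak gc$.

\emph{The equality $\mathfrak gc=\mathfrak hc$.} Let $G_c$ be the stabilizer of $c$. The group $G/(G_c[G,G])$ is the product of a torus and a vector group. Suppose that the torus is nontrivial. A nontrivial character of it defines a nonconstant rational function $\phi$ on $\overline{Gc}$, with $D\phi/\phi\in K'$ for all $D\in\mathcal D$.

The ideal of denominators of $\phi$ in $K'[Z]$ is stable under $\mathcal D$. By descent it contains a nonzero $P\in K[Z]$. The line $K'P\phi$ is stable under the $K$-linear derivations, so it also descends to $K$. After multiplication by a scalar, $\phi$ thus lies in $K(Z)\setminus K$. Moreover $\partial_j\phi/\phi\in K'\cap K(Z)=K$, which contradicts (c).

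The quotient is therefore a vector group. Every subspace of its Lie algebra is algebraic, so by the minimality of $G$, $\mathfrak h$ maps onto that Lie algebra. Since $[\mathfrak g,\mathfrak g]\subset\mathfrak h$, it follows that $\mathfrak g=\mathfrak h+\mathrm{Lie}(G_c)$. Hence $\mathfrak gc=\mathfrak hc$. \qed

\end{document}
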